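# A Short Proof that the Optimal Reward Baseline Tends to the Average Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-gradient algorithms estimate the gradient of the long-term average reward from a sample trajectory. Subtracting a constant from every reward changes the variance of the estimate but not its mean. A theorem of Weaver and Tao says that, for the GPOMDP estimator, the best constant tends to the average reward as the discount factor tends to 1 and the trajectory grows. We give a self-contained proof by one summation by parts and the Cauchy–Schwarz inequality. It accounts for all covariances between time steps, needs no mixing estimate, and applies even to periodic systems. For aperiodic systems, the same calculation shows that the order of the two limits is immaterial and gives the sharp rate of convergence.

## 1 INTRODUCTION

Policy-gradient methods such as REINFORCE (Williams, 1992) and GPOMDP (Baxter and Bartlett, 2001) improve a stochastic policy by correlating its actions with the rewards that follow. Their estimates are noisy, and a common remedy is to subtract a *reward baseline*. (Sutton, 1984) suggested the average reward for this purpose, but (Dayan, 1990) showed that it need not minimize variance, even for a two-armed bandit. (Weaver and Tao, 2001a) reconciled these views with the theorem that the average reward is the optimal constant baseline in the limit of long trajectories and no discounting.

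Their paper motivates the theorem by studying one summand of the estimator. For the full proof, which they describe as more complicated because of the covariances between summands, they refer to a companion report (Weaver and Tao, 2001b). That report was not available to us, so our comparison with it rests on their description.

Among later work, (Greensmith et al., 2004) bound the error of GPOMDP through mixing properties, and derive the optimal baselines for a related estimate based on independent samples. (Keane and Gao, 2022) use the orthogonality of the scores to write the optimal baseline as a ratio of expectations that retains the cross terms. Closest to our argument is (Glynn and Olvera-Cravioto, 2019), which treats geometrically ergodic chains on general state spaces using score martingales and Poisson's equation. For a different estimator, the sample mean reward times the total score, they identify the average reward as the limiting optimal coefficient. For the undiscounted form of our estimator, they obtain limits in distribution from a functional central limit theorem and a convergence theorem for stochastic integrals. Such limits do not by themselves control variances.

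Our ingredients are standard. They are the formula for an optimal control variate, the orthogonality of the scores, and the boundedness of the differential reward used in (Marbach and Tsitsiklis, 1998). Combining Poisson's equation with summation by parts is also familiar from stochastic approximation (Benveniste et al., 1990). Our contribution is to arrange the calculation so that all the cross terms are bounded at once, in equations (8) and (9). The variance of the estimator is never evaluated, and no mixing rate, truncation or central limit theorem is needed.

## 2 BACKGROUND

### 2.1 THE GRADIENT ESTIMATOR

Fix the policy parameter $\theta$. The system has a finite state space $\mathcal X$, and the initial state $X_1$ has any distribution. At step $s$ the agent receives a possibly noisy observation $Y_s$ of $X_s$ and draws an action $A_s$ from $\mu(\cdot|Y_s,\theta)$. The system then moves to $X_{s+1}$ and pays the reward $R_s=\rho(X_{s+1})$. The states form a Markov chain, with transition matrix $P$. We write $\mathcal F_s$ for the history up to and including $X_{s+1}$, and define the *score*

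$$\zeta_s:=\frac{\nabla\mu(A_s|Y_s,\theta)}{\mu(A_s|Y_s,\theta)}.$$

Weaver and Tao adopt the regularity conditions of Marbach and Tsitsiklis and of Baxter and Bartlett. Besides the finite state space, we need only two of these: $P$ has a unique stationary distribution $\hat\pi$, and the scores are bounded. We set aside the case in which every score is almost surely zero, since the estimate is then zero for every baseline.

With discount factor $\gamma$ and constant baseline $b$, the GPOMDP estimate $G_t$ is given by

$$Z_0=0,\qquad Z_s=\gamma Z_{s-1}+\zeta_s,\qquad G_t=\frac1t\sum_{s=1}^t(R_s-b)Z_s. \tag{1}$$

Its variance is $Var[G_t]:=\mathbf E\|G_t-\mathbf E[G_t]\|^2$. To treat a single coordinate instead, replace $\zeta_s$ by that coordinate throughout.

### 2.2 SUMS OF SCORES

Since $\sum_a\nabla\mu(a|y,\theta)=\nabla 1=0$, we have $\mathbf E[\zeta_s|\mathcal F_{s-1}]=0$. Scores at different times are therefore orthogonal. Writing $\sigma_s^2:=\mathbf E\|\zeta_s\|^2$, we have for any constants $c_s$

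$$\mathbf E\Big\|\sum_{s=1}^t c_s\zeta_s\Big\|^2=\sum_{s=1}^t c_s^2\sigma_s^2. \tag{2}$$

### 2.3 SUMS ALONG THE CHAIN

The left null space of $I-P$ is spanned by $\hat\pi$.[1] Hence, for any $f:\mathcal X\to\mathbb R$, Poisson's equation $h-Ph=f-\hat\pi f$ has a solution $h$. Telescoping gives

$$\sum_{i=0}^{n-1}(P^if-\hat\pi f)=h-P^nh, \tag{3}$$

which is bounded by $2\max|h|$ for every $n$. We use this twice.

First take $f=\rho$. Then (3) shows that the long-term average reward is $\bar r=\hat\pi\rho$. Put $V_i:=R_i-\bar r$. For $i\ge m$ we have $\mathbf E[V_i|\mathcal F_m]=(P^{i-m}\rho)(X_{m+1})-\bar r$, so there is a constant $D$ with

$$\Big|\,\mathbf E\Big[\sum_{i=m}^tV_i\,\Big|\,\mathcal F_m\Big]\Big|\le D\qquad\text{for all }m\le t. \tag{4}$$

Next take $f(x)=\mathbf E[\|\zeta_1\|^2\,|\,X_1=x]$. Then (3) shows that $S_t:=\sum_{s=1}^t\sigma_s^2$ equals $t\,\hat\pi f+O(1)$, so $S_t\le 2S_{\lceil t/2\rceil}+O(1)$. Since $S_t$ is nondecreasing and eventually positive, there are constants $\kappa$ and $t_0$ with

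$$0<S_t\le\kappa S_{\lceil t/2\rceil}\qquad\text{for all }t\ge t_0. \tag{5}$$

---

[1] If $vP=v$, the positive part of $v$ satisfies $v^+\le v^+P$. Both sides have the same sum, so they are equal, and $v^+$ is a multiple of $\hat\pi$. The same holds for $v^-$.

## 3 THE LIMIT OF THE OPTIMAL BASELINE

**Theorem 1** (Weaver and Tao). *For $t\ge t_0$ and $\gamma\in[0,1]$, a unique constant baseline $b^*$ minimizes $Var[G_t]$, and*

$$\lim_{t\to\infty}\lim_{\gamma\to1}b^*=\bar r.$$

### 3.1 PROOF OF THEOREM 1

#### 3.1.1 Minimizing the Variance in $G_t$

Fix $t\ge t_0$ and put

$$U:=\sum_{i=1}^tV_iZ_i,\qquad w_s:=\sum_{n=0}^{t-s}\gamma^n,\qquad W_m:=\sum_{s=1}^mw_s\zeta_s.$$

Then $\sum_{i=1}^t Z_i=W_t$, so $tG_t=U-(b-\bar r)W_t$. As $W_t$ has mean zero, the variance is a quadratic in $b$ with its minimum at

$$b^*-\bar r=\frac{\mathbf E\langle U,W_t\rangle}{\mathbf E\|W_t\|^2}, \tag{6}$$

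provided the denominator is positive. For $s\le\lceil t/2\rceil$, the sum $w_s$ contains at least the larger half of the terms of $w_1$, so $w_s\ge w_1/2$. Thus (2) and (5) give

$$\mathbf E\|W_t\|^2\ge\frac{w_1^2}{4}S_{\lceil t/2\rceil}\ge\frac{w_1^2S_t}{4\kappa}>0. \tag{7}$$

#### 3.1.2 Summation by Parts

Both expectations in (6) are polynomials in $\gamma$, so the inner limit is found by setting $\gamma=1$. Then $w_s\le w_1=t$. The product rule for differences gives

$$\langle Z_m,W_m\rangle-\langle Z_{m-1},W_{m-1}\rangle=\langle\zeta_m,L_m\rangle,\qquad L_m:=W_m+w_mZ_{m-1}.$$

Now $V_iZ_i$ is determined by $\mathcal F_i$, and $\mathbf E[W_t|\mathcal F_i]=W_i$. Therefore

$$\mathbf E\langle U,W_t\rangle=\sum_{i=1}^t\mathbf E\big[V_i\langle Z_i,W_i\rangle\big]=\sum_{m=1}^t\mathbf E\Big[\langle\zeta_m,L_m\rangle\sum_{i=m}^tV_i\Big]. \tag{8}$$

The vector $L_m$ is a combination of $\zeta_1,\dots,\zeta_m$ with constant coefficients in $[0,2t]$, so $\mathbf E\|L_m\|^2\le4t^2S_t$ by (2). Condition the $m$th term of (8) on $\mathcal F_m$, apply (4), and use Cauchy–Schwarz twice:

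$$\big|\mathbf E\langle U,W_t\rangle\big|\le D\sum_{m=1}^t\mathbf E\big|\langle\zeta_m,L_m\rangle\big|\le2Dt\sqrt{S_t}\sum_{m=1}^t\sigma_m\le2Dt^{3/2}S_t. \tag{9}$$

Dividing (9) by (7), with $w_1=t$, yields

$$\Big|\lim_{\gamma\to1}b^*-\bar r\Big|\le\frac{8\kappa D}{\sqrt t},$$

which tends to zero. ∎

## 4 THE RATE OF CONVERGENCE

The proof of Theorem 1 is complete, and this section is a supplement to it. In practice $\gamma$ is held fixed while $t$ grows, and the motivating argument of (Weaver and Tao, 2001a) also takes the limits in that order. To cover this case we add their assumption that the state distribution converges to $\hat\pi$ from every starting state, which is to say that the chain is aperiodic.

**Theorem 2.** *If the chain is aperiodic, there is a constant $C$ such that, for all $t\ge t_0$ and $\gamma\in[0,1]$,*

$$|b^*-\bar r|\le C\Big(1-\gamma+\frac1t\Big).$$

### 4.1 PROOF OF THEOREM 2

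Let $\Pi$ be the matrix whose rows all equal $\hat\pi$. Since $(P-\Pi)^n=P^n-\Pi\to0$, the spectral radius of $P-\Pi$ is less than 1. So there are $K$ and $\lambda\in(0,1)$ such that, for every $n\ge0$ and every vector-valued function $g$ on $\mathcal X$,

$$\max\|P^ng-\hat\pi g\|\le K\lambda^n\max\|g\|. \tag{10}$$

For general $\gamma$ the product rule reads

$$\langle Z_m,W_m\rangle-\gamma\langle Z_{m-1},W_{m-1}\rangle=\langle\zeta_m,L_m\rangle,\qquad L_m:=W_m+\gamma w_mZ_{m-1},$$

and the coefficients of $\zeta_1,\dots,\zeta_m$ in $L_m$ lie in $[0,2w_1]$. Equation (8) becomes

$$\mathbf E\langle U,W_t\rangle=\sum_{m=1}^t\mathbf E\langle q_m\zeta_m,L_m\rangle,\qquad q_m:=\mathbf E\Big[\sum_{i=m}^t\gamma^{i-m}V_i\,\Big|\,\mathcal F_m\Big].$$

Here $q_m$ is a function of $X_{m+1}$, and (10) gives $|q_m|\le K\max|\rho|/(1-\lambda)$. Hence $\|q_m\zeta_m\|\le M$ for some $M$ independent of $m$, $t$ and $\gamma$.

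Let $g_m(x)$ be the mean of $q_m\zeta_m$ when step $m$ starts from state $x$. For $j<m$ we have $\mathbf E[q_m\zeta_m|\mathcal F_j]=(P^{m-j-1}g_m)(X_{j+1})$. Because $\zeta_j$ has mean zero, we may subtract the constant $\hat\pi g_m$ and apply (10):

$$\big|\mathbf E\langle q_m\zeta_m,\zeta_j\rangle\big|\le MK\lambda^{m-j-1}\,\mathbf E\|\zeta_j\|.$$

For $j=m$ the left side is at most $M\,\mathbf E\|\zeta_j\|$. Summing over $j\le m\le t$ gives

$$\big|\mathbf E\langle U,W_t\rangle\big|\le2w_1M\Big(1+\frac K{1-\lambda}\Big)\sum_{j=1}^t\mathbf E\|\zeta_j\|.$$

In each of the finitely many states, the conditional means of $\|\zeta_j\|$ and $\|\zeta_j\|^2$ do not depend on $j$, and are both zero or both positive. So $\mathbf E\|\zeta_j\|\le c\,\sigma_j^2$ for a constant $c$, and the last sum is at most $cS_t$. By (6) and (7), $|b^*-\bar r|\le C/w_1$ for a constant $C$. Finally, $1=(1-\gamma)w_1+\gamma^t$ and $w_1\ge t\gamma^t$, so $1/w_1\le1-\gamma+1/t$. ∎

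## 5 AN EXAMPLE: THE TWO-ARMED BANDIT

Let the actions be 0 and 1, with $R_s=X_{s+1}=A_s$, and let action 1 be chosen with probability $p=e^\theta/(1+e^\theta)$. Then $\bar r=p$, and the variables $V_s=\zeta_s=A_s-p$ are independent with mean zero.[2] Thus $\mathbf E[V_i\zeta_j\zeta_k]$ vanishes unless $i=j=k$, when it equals $p(1-p)(1-2p)$. Since $\sigma_s^2=p(1-p)$, equation (6) gives

$$b^*-\bar r=(1-2p)\,\frac{\sum_{s=1}^tw_s}{\sum_{s=1}^tw_s^2}.$$

At $\gamma=0$ we recover Dayan's baseline, $b^*=1-p$. In general, $w_s\le w_1$ and $1/w_1\ge\max(1-\gamma,1/t)$, so

$$|b^*-\bar r|\ge\frac{|1-2p|}{w_1}\ge\frac{|1-2p|}2\Big(1-\gamma+\frac1t\Big).$$

For $p\ne1/2$ this matches Theorem 2 up to a constant factor, for every $\gamma$ and $t$.

---

[2] Here $\mathbf E|V_i|=2p(1-p)$ for all $i$. So the claim $\mathbf E|V_i|\to0$, made in the motivating argument of (Weaver and Tao, 2001a, section 3.1.3), fails in general. The absolute value has to be taken after the conditional expectation, as in (4).

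## 6 CONCLUSION

The gap between the optimal baseline and the average reward is a covariance divided by a variance. After a summation by parts, the rewards enter the covariance only through the expected sum of future centred rewards, which is bounded. The orthogonality of the scores then makes the ratio $O(t^{-1/2})$ at $\gamma=1$, and this proves Weaver and Tao's theorem for the whole estimator. For aperiodic systems the gap is $O(1-\gamma+1/t)$, and the bandit example shows that this order cannot be improved.
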